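\documentclass{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{times,amsmath,amssymb,amsthm,stmaryrd,enumerate,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newenvironment{restate}[2]{\medskip\par\noindent\textbf{#1~\ref{#2}.}\ \itshape}{\par}

\newcommand{\nm}{\mathrel{|}\joinrel\sim}
\newcommand{\nnm}{\mathrel{|}\joinrel\nsim}
\newcommand{\PL}{\ensuremath{\mathrm{PL}}}
\newcommand{\PDL}{\ensuremath{\mathrm{PL}(\mathrm{dep})}}
\newcommand{\PIL}{\ensuremath{\mathrm{PL}(\subseteq)}}
\newcommand{\dep}[1]{{=}(#1)}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\Wsub}{\mathbb{W}_{\mathrm{sub}}}
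\newcommand{\Wsup}{\mathbb{W}_{\mathrm{sup}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Flat}{\mathrm{Flat}}
\newcommand{\Isol}{\mathrm{Isol}}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}

\title{Representation Independence for\\ Preferential Propositional Team Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks which preferential team logics do not depend on the choice of
vocabulary. We consider entailment given by standard preferential models, allow
classical formulas as arguments of atoms, and demand invariance under all classical
substitutions that are faithful for the premise. For propositional dependence logic
we classify these logics completely. Apart from ordinary entailment, each is given by
a unique bound on team size and a unique lower set in a homomorphism preorder. There
are continuum many, and those with injective models are ordinary entailment and three
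explicit sequences. The ones that also ignore irrelevant information are exactly the
monotonic ones. For propositional inclusion logic, exactly two logics are invariant and
ignore irrelevant information: ordinary entailment, and the non-monotonic logic that
prefers the largest team.
\end{abstract}

\section{Introduction}
We ask which preferential entailment relations over teams are unaffected by a change
of vocabulary. We answer this completely for propositional dependence logic. For
propositional inclusion logic, we answer it under the further demand that irrelevant
information is ignored.

In team semantics a formula is evaluated on a set of valuations. This lets one say
that a variable is a function of others \citep{V07}, or that the values of some
variables reappear as values of others \citep{G12}. Sauerwald and Kontinen
(SK, \citeyear{SK24}) combined propositional team logics with the preferential models of
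Kraus, Lehmann and Magidor (KLM, \citeyear{KLM90}), and determined when a model for
dependence logic satisfies System~P. Later work treats the complexity of this kind of
reasoning \citep{SMK25} and the representation of System~C \citep{KMS26}. In these
papers a model lives over one finite set of variables. Its order typically encodes
knowledge about them, for instance that penguins are exceptional birds.

Two models of SK are of a different kind. The model $\Wsub$ prefers subteams, and
$\Wsup$ prefers superteams. Neither order mentions a variable, so both make sense over
every vocabulary. For dependence logic, SK show that $\Wsub$ yields classical entailment
between flattenings and that $\Wsup$ yields ordinary entailment $\models$. Both
relations are monotonic. What other vocabulary-free logics are there, and can one of
them be non-monotonic?

We make the question precise with two principles from probabilistic reasoning:
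\begin{itemize}
\item[(RI)] \emph{representation independence}: a faithful translation into another
vocabulary does not change the conclusions \citep{J96,HK04}; and
\item[(Irr)] \emph{irrelevance}: consistent information about other variables does not
change the conclusions \citep{PV90}.
\end{itemize}
The closest earlier work is by \citet{J96}, who develops representation independence
for non-monotonic logics in general, and by \citet{HK04}. The latter prove that a
representation independent probabilistic inference procedure that ignores irrelevant
information is essentially entailment. We know of no study of these principles in team
semantics.

For classical formulas, (RI) leaves only $\models$. Our main result,
Theorem~\ref{thm:main}, lists all standard preferential dependence logics with (RI),
without repetition. It shows that $\Wsup$ gives the weakest of them and $\Wsub$ the
strongest, and that continuum many non-monotonic logics lie in between. If each team
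labels only one state, as in the examples of SK, then $\models$ and three explicit
sequences remain. If (Irr) is added, exactly the monotonic logics remain.

Inclusion logic, with classical formulas allowed in its atoms, behaves differently.
There $\Wsup$ is non-monotonic, and Theorem~\ref{thm:incl} shows that it gives the only
standard preferential logic besides $\models$ that satisfies (RI) and (Irr). Reasoning
from the largest team is the team version of reasoning from minimal knowledge
\citep{HM85}. So the theorem singles out minimal knowledge by invariance principles, in
the spirit of the characterization of maximum entropy by \citet{PV90}.

The proofs are collected in the supplementary material after the references.

\section{Propositional Team Logics}\label{sec:team}
\head{Syntax and Semantics.}
Throughout, $N$ and $M$ are non-empty finite sets of variables from a countably infinite
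supply. An \emph{$N$-team} is a subset of the set $2^N$ of valuations. The
\emph{classical} formulas, which form the logic \PL, are built from literals, $\top$ and
$\bot$ with $\wedge$ and $\vee$. \emph{Dependence logic} \PDL{} adds atoms
$\dep{\vec\alpha,\beta}$, and \emph{inclusion logic} \PIL{} adds atoms
$\vec\alpha\subseteq\vec\beta$. A team $X$ satisfies
\begin{itemize}
\item a literal, $\top$ or $\bot$ iff every $v\in X$ does;
\item $\varphi\wedge\psi$ iff it satisfies $\varphi$ and $\psi$;
\item $\varphi\vee\psi$ iff $X=Y\cup Z$ for some $Y\models\varphi$ and $Z\models\psi$;
\item $\dep{\vec\alpha,\beta}$ iff any $v,w\in X$ that agree on $\vec\alpha$ agree on $\beta$;
\item $\vec\alpha\subseteq\vec\beta$ iff for each $v\in X$ some $w\in X$ has
$v(\vec\alpha)=w(\vec\beta)$.
\end{itemize}
We write $\dep{\beta}$ if $\vec\alpha$ is empty, and $\sem{\varphi}_N$ for the set of
$N$-teams satisfying $\varphi$. The \emph{flattening} $\varphi^f$ of a \PDL-formula has
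$\top$ in place of each dependence atom.

The arguments of our atoms are classical formulas, so that the languages are closed
under substitution. SK allow only variables. For dependence logic this makes no
difference in expressive power. For inclusion logic it does, and our results concern the
version defined here.

\head{Properties.}
It is convenient to forget that the members of a team are valuations. We write $\wp(U)$
for the power set of $U$.

\begin{definition}
A \emph{property} is a finite family $A$ of finite sets with $\emptyset\in A$ that is a
power set (for \PL), closed under subsets (for \PDL), or closed under unions (for \PIL).
The elements of $V(A)=\bigcup A$ are its \emph{points}, and its $\subseteq$-maximal
members are its \emph{facets}.
\end{definition}

\begin{proposition}[\citealp{YV16,Y22}]\label{prop:complete}
For each of the three logics, the sets $\sem{\varphi}_N$ with $\varphi$ over $N$ are
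exactly the properties that consist of $N$-teams.
\end{proposition}

\head{Substitutions.}
A \emph{substitution} $\sigma$ from $N$ to $M$ assigns to each $p\in N$ a classical
formula over $M$. It acts on formulas in the usual way, with negations pushed inwards.
It induces a map $g_\sigma\colon 2^M\to 2^N$ by $g_\sigma(v)(p)=v(\sigma(p))$, and every
map $2^M\to 2^N$ arises in this way. Induction on $\varphi$ gives the known substitution
lemma (cf.\ \citealp{IY16,YV17}):
\begin{equation}\label{eq:subst}
X\models\sigma\varphi\iff g_\sigma[X]\models\varphi .
\end{equation}
We call $\sigma$ \emph{faithful for $\varphi$} if, for all $\psi$ over $N$, we have
$\varphi\models\psi$ iff $\sigma\varphi\models\sigma\psi$. This holds exactly when the
range of $g_\sigma$ contains $V(\sem{\varphi}_N)$. Indeed, in that case every model of
$\varphi$ is the image of a model of $\sigma\varphi$. For the converse, let $\psi$ be a
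classical formula that defines the range.

\section{Preferential Logics and Changes of Vocabulary}\label{sec:pref}
\head{Standard Models.}
We use the standard models of SK.

\begin{definition}
A \emph{standard preferential model} over $N$ is a triple
$\langle\mathcal S,\ell,\prec\rangle$, where $\ell$ maps the set $\mathcal S$ of states
onto the set of non-empty $N$-teams and $\prec$ is a strict partial order on
$\mathcal S$. It must be \emph{smooth}: for every $\varphi$, each state in
$S(\varphi)=\{s\mid\ell(s)\models\varphi\}$ is minimal in $S(\varphi)$ or lies above a
minimal state of $S(\varphi)$. In the model, $\varphi$ \emph{entails} $\psi$ if
$\ell(s)\models\psi$ for all minimal $s\in S(\varphi)$.
\end{definition}

\begin{definition}
A \emph{preferential logic} $\nm$ assigns to each $N$ the entailment relation $\nm_N$ of
some standard preferential model over $N$. It is \emph{injective} if all these models can
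be chosen with $\ell$ injective. It is \emph{monotonic} if $\varphi\nm_N\psi$ always
implies $\varphi\wedge\chi\nm_N\psi$.
\end{definition}

In an injective model we identify states with non-empty teams. The empty order gives
$\models$. The model $\Wsub$ has $Y\prec X$ iff $Y\subsetneq X$, and $\Wsup$ has
$Y\prec X$ iff $Y\supsetneq X$. We denote their logics by $\nm_{\mathrm{sub}}$ and
$\nm_{\mathrm{sup}}$.

\head{Two Invariance Principles.}
Let $\varphi,\psi$ range over formulas over $N$. A preferential logic is
\emph{representation independent} if, for every substitution $\sigma$ from $N$ to $M$
that is faithful for $\varphi$,
\begin{equation}\tag{RI}
\varphi\nm_N\psi\iff\sigma\varphi\nm_M\sigma\psi .
\end{equation}
It satisfies \emph{irrelevance} if, for every $M$ disjoint from $N$ and every $\chi$ over
$M$ with a non-empty model,
\begin{equation}\tag{Irr}
\varphi\nm_N\psi\iff\varphi\wedge\chi\nm_{N\cup M}\psi .
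\end{equation}
Both principles speak about entailment only. The underlying orders need not be symmetric
or related to each other. Under (RI), enlarging $N$ changes nothing, so we often omit the
index.

\begin{example}
Following \citet{HK04}, replace the variable \emph{colourful} by
$\mathit{red}\vee\mathit{green}\vee\mathit{blue}$, using three new variables. This is
faithful for every premise. Replacing $p$ by $\top$ is faithful for $p\wedge\dep{q}$,
where $p$ is settled already, but not for $\dep{q}$.
\end{example}

Halpern and Koller use translations that are faithful for all premises at once. Our
principle also covers the second substitution in the example. In the presence of (Irr)
the two versions coincide.

\begin{proposition}\label{prop:weak}
If a preferential logic satisfies (Irr), and satisfies (RI) for all $\sigma$ with
$g_\sigma$ surjective, then it is representation independent.
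\end{proposition}

Without dependence or inclusion atoms, a symmetry argument leaves no choice.

\begin{proposition}\label{prop:pl}
The only representation independent preferential logic for \PL{} is $\models$.
\end{proposition}

\section{Results for Dependence Logic}\label{sec:dep}
\head{The Classification.}
For a property $A$ let $A_{\le k}=\{X\in A\mid |X|\le k\}$. For $k\ge1$ put
\[
A^{(k)}=\{X\subseteq V(A)\mid \wp(X)_{\le k}\subseteq A\}.
\]
Thus $A\subseteq A^{(k)}$, and equality says that $A$ is \emph{$k$-coherent} in the sense
of \citet{K13}. For example, the $2$-coherent properties are the families of cliques of
finite graphs.

\begin{definition}
A \emph{$k$-pattern} is a pair $(A,X)$ of a $k$-coherent property $A$ and a non-empty
facet $X$ of $A$, considered up to isomorphism. We write $(B,Y)\sqsubseteq(A,X)$ if there
is a relation $R\subseteq V(B)\times V(A)$ such that
\begin{enumerate}[(R1)]
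\item every point of $B$ is related to some point of $A$;
\item $R[Z]\in A$ for all $Z\in B$;
\item $R[Y]=X$ and $R[V(B)\setminus Y]\cap X=\emptyset$.
\end{enumerate}
A set $\cP$ of $k$-patterns is a \emph{lower set} if it contains every $k$-pattern that
is $\sqsubseteq$-below one of its members.
\end{definition}

The relations $R$ are multivalued homomorphisms. They include identities and are closed
under composition, so $\sqsubseteq$ is a preorder.

\begin{definition}
Let $k\ge1$ and let $\cP$ be a possibly empty lower set of $k$-patterns. Put
\[
D_{k,\cP}(A)=\{X\in A\mid 1\le|X|\le k\ \text{ or }\ (A^{(k)},X)\in\cP\}.
\]
Over $N$, let $\varphi\nm_{k,\cP}\psi$ hold iff
$D_{k,\cP}(\sem{\varphi}_N)\subseteq\sem{\psi}_N$.
\end{definition}

So the conclusion is tested on all models of the premise with at most $k$ members. A
larger model is tested only if it is maximal, and whether it is tested depends only on
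its position among the small models.

\begin{theorem}\label{thm:main}
The representation independent preferential logics for \PDL{} are exactly $\models$ and
the logics $\nm_{k,\cP}$, where $k\ge1$ and $\cP$ is a lower set of $k$-patterns. These
logics are pairwise distinct.
\end{theorem}

The logic $\nm_{\mathrm{sub}}$ is $\nm_{1,\emptyset}$, and $\nm_{\mathrm{sup}}$ is
$\models$. These two examples of SK are the ends of the whole family.

\begin{corollary}\label{cor:range}
The following statements hold for \PDL.
\begin{enumerate}[(a)]
\item In every representation independent preferential logic, $\varphi\models\psi$
implies $\varphi\nm\psi$, and $\varphi\nm\psi$ implies $\varphi^f\models\psi^f$.
\item There are exactly two logics $\nm_{1,\cP}$. For each $k\ge2$ there are continuum
many logics $\nm_{k,\cP}$.
\end{enumerate}
\end{corollary}

\head{Injective Models.}
For given $k$, let $\Flat$ consist of the $k$-patterns $(A,X)$ with $X=V(A)$. Let $\Isol$
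consist of those in which $X$ is \emph{isolated}: every member of $A$ is contained in $X$
or disjoint from $X$. By (R1)--(R3), both are lower sets. They coincide for $k=1$.

\begin{theorem}\label{thm:inj}
The injective representation independent preferential logics for \PDL{} are exactly
$\models$, the logics $\nm_{k,\emptyset}$ and $\nm_{k,\Flat}$ for $k\ge1$, and the logics
$\nm_{k,\Isol}$ for $k\ge2$.
\end{theorem}

The three sequences come from the following orders on non-empty teams.
\begin{center}
\begin{tabular}{ll}
\toprule
Logic & $Y\prec X$ iff\\
\midrule
$\nm_{k,\emptyset}$ & $|Y|\le k<|X|$\\
$\nm_{k,\Flat}$ & $|Y|\le k<|X|$ and $Y\not\subseteq X$\\
$\nm_{k,\Isol}$ & $|Y|\le k<|X|$, $Y\not\subseteq X$ and $Y\cap X\ne\emptyset$\\
\bottomrule
\end{tabular}
\end{center}

\begin{example}
The logic $\nm_{1,\Flat}$ acts like $\Wsup$ on premises that are equivalent to a classical
formula, and like $\Wsub$ on all others. In this logic
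\[
\dep{p}\nm\dep{q},\qquad \dep{p}\wedge p\nnm\dep{q},\qquad \top\nnm\dep{q}.
\]
Hence it is non-monotonic, and it violates (Irr).
\end{example}

\head{Irrelevance and Monotonicity.}
The two features of the example always occur together.

\begin{theorem}\label{thm:irr}
For a representation independent preferential logic $\nm$ for \PDL, the following are
equivalent:
\begin{enumerate}[(i)]
\item $\nm$ satisfies (Irr).
\item $\nm$ is monotonic.
\item $\nm$ is $\models$, or $\nm_{k,\emptyset}$ for some $k\ge1$.
\end{enumerate}
\end{theorem}

The logics $\nm_{k,\emptyset}$ are entailment over teams with at most $k$ members. The
corresponding chain is familiar from inquisitive logic \citep{C09}.

\section{Results for Inclusion Logic}\label{sec:incl}
\head{The Largest Team.}
By union closure, every \PIL-formula $\varphi$ has a largest model over $N$. We have
$\varphi\nm_{\mathrm{sup}}\psi$ iff this team satisfies $\psi$. In other words, every
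valuation that the premise allows is assumed to occur.

\begin{example}\label{ex:sup}
We have $\top\nm_{\mathrm{sup}}p\subseteq q$, because $q$ takes both values in the team of
all valuations. On the other hand, $\neg q\nnm_{\mathrm{sup}}p\subseteq q$. So $\Wsup$ is
non-monotonic for inclusion logic.
\end{example}

\head{Characterization.}
Representation independence alone again leaves many logics. Only one of them draws
defeasible conclusions from classical premises.

\begin{proposition}\label{prop:incl}
The following statements hold for \PIL.
\begin{enumerate}[(a)]
\item There are continuum many injective representation independent preferential logics.
\item In every representation independent preferential logic other than
$\nm_{\mathrm{sup}}$, we have $\alpha\nm\psi$ iff $\alpha\models\psi$ whenever $\alpha$ is
classical.
\end{enumerate}
\end{proposition}

\begin{theorem}\label{thm:incl}
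Exactly two preferential logics for \PIL{} satisfy (RI) and (Irr), namely $\models$ and
$\nm_{\mathrm{sup}}$.
\end{theorem}

If a team is read as the support of a probability measure, then $\nm_{\mathrm{sup}}$
assumes positive probability wherever the premise permits it. This resembles the
strengthening of closed probability bounds to open ones, which the theorem of
\citet{HK04} leaves room for.

\section{Conclusion}
We determined all standard preferential dependence logics that are representation
independent. Over \PL, \PDL{} and \PIL{} together, exactly one standard preferential logic
is representation independent, ignores irrelevant information and is non-monotonic. It
is inclusion logic with the order of $\Wsup$. We have not classified the inclusion logics
that satisfy (RI) alone, and we have not treated other atoms, such as independence atoms.
Both problems remain open here.

\appendix
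\section{Supplementary Material}

\subsection{Proofs for Section~\ref{sec:pref}}
We first restate (RI) in terms of properties. This subsection applies to all three logics.

For a map $f$ with finite domain $U$ and properties $A,B$ with $V(B)\subseteq U$, put
\[
f^*A=\{X\subseteq U\mid f[X]\in A\},\qquad f[B]=\{f[X]\mid X\in B\}.
\]
Both are properties. If $f$ is a surjection onto $V(A)$, we call $f^*A$ a \emph{blow-up}
of $A$. It replaces each point by one or more copies, and $V(f^*A)=U$.

Fix a preferential logic and a model for each $N$. For a property $A$ of $N$-teams, let
$S(A)=\{s\mid\ell(s)\in A\}$. Let $C_N(A)$ be the least property that contains the labels
of all minimal states of $S(A)$. Then $\varphi\nm_N\psi$ iff
$C_N(\sem{\varphi}_N)\subseteq\sem{\psi}_N$. By Proposition~\ref{prop:complete}, $C_N$ and
$\nm_N$ determine each other. Call $X\in A$ \emph{extreme} in $A$ if $A\setminus\{X\}$ is
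still a property.

\begin{lemma}\label{lem:op}
A preferential logic is representation independent iff the maps $C_N$ have a common
extension $C$, sending every property $A$ to a property $C(A)\subseteq A$, such that
\begin{itemize}
\item[(C0)] $f[C(f^*A)]=C(A)$ for every blow-up $f^*A$.
\end{itemize}
In that case $C$ commutes with isomorphisms, and for all properties $A,B$:
\begin{itemize}
\item[(C1)] if $A\ne\{\emptyset\}$, then $C(A)\ne\{\emptyset\}$;
\item[(C2)] if $C(A)\subseteq B\subseteq A$, then $C(B)=C(A)$;
\item[(C3)] if $X$ is extreme in $C(A)$ and $X\in B\subseteq A$, then $X\in C(B)$.
\end{itemize}
\end{lemma}
\begin{proof}
By \eqref{eq:subst}, $\sem{\sigma\varphi}_M=g_\sigma^*\sem{\varphi}_N$. Hence
$\sigma\varphi\nm_M\sigma\psi$ iff
$g_\sigma[C_M(g_\sigma^*\sem{\varphi}_N)]\subseteq\sem{\psi}_N$. By
Proposition~\ref{prop:complete}, (RI) therefore says that
\begin{equation}\label{eq:ri}
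g[C_M(g^*A)]=C_N(A)\quad\text{whenever the range of $g\colon2^M\to2^N$ contains $V(A)$.}
\end{equation}
This follows from (C0), applied to the restriction of $g$ to $g^{-1}[V(A)]$.

Conversely, assume \eqref{eq:ri}. For an injection $i\colon V(A)\to2^N$ put
$C^i(A)=i^*C_N(i[A])$. Suppose that $i$ is not surjective. Let $f\colon U\to V(A)$ be a
surjection and $j\colon U\to2^M$ any injection. Choose $g\colon2^M\to2^N$ with
$g\circ j=i\circ f$ that sends all valuations outside $j[U]$ to a valuation outside the
range of $i$. Then $g^*(i[A])=j[f^*A]$, and \eqref{eq:ri} gives $f[C^j(f^*A)]=C^i(A)$.
Taking the identity for $f$ shows that $C^j(A)$ does not depend on $j$. Call it $C(A)$.
Then $C$ extends every $C_N$ and satisfies (C0).

For bijective $f$, (C0) says that $C$ commutes with isomorphisms. So for (C1)--(C3) we may
assume that $A$ consists of $N$-teams. (C1) holds because every non-empty team labels a
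state and the model is smooth. In (C2), the minimal states of $S(A)$ lie in
$S(B)\subseteq S(A)$, so by smoothness the two sets have the same minimal states. In (C3),
$X$ labels a minimal state of $S(A)$, since otherwise $C(A)\setminus\{X\}$ would be a
smaller property containing all such labels. That state is also minimal in $S(B)$.
\end{proof}

\begin{restate}{Proposition}{prop:weak}
If a preferential logic satisfies (Irr), and satisfies (RI) for all $\sigma$ with
$g_\sigma$ surjective, then it is representation independent.
\end{restate}
\begin{proof}
Let $\sigma$ from $N$ to $M$ be faithful for $\varphi$, and put $V=V(\sem{\varphi}_N)$.
Take a new variable $r$ and a set $K$ of $|N|+2$ new variables, and let $\chi=\bigwedge K$.
Define $g\colon2^{M\cup K}\to2^{N\cup\{r\}}=2^N\times\{0,1\}$ as follows. If
$v\models\chi$, then $g(v)=(g_\sigma(v|_M),1)$. The other valuations are mapped onto the
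complement of $V\times\{1\}$. As $\sigma$ is faithful for $\varphi$, the map $g$ is
surjective. Choose $\tau$ with $g_\tau=g$. Then $\tau(\varphi\wedge r)$ is equivalent to
$\sigma\varphi\wedge\chi$, and $\tau\psi$ agrees with $\sigma\psi$ on all models of $\chi$.
Hence
\[
\varphi\nm_N\psi\iff\varphi\wedge r\nm_{N\cup\{r\}}\psi
\iff\sigma\varphi\wedge\chi\nm_{M\cup K}\sigma\psi
\iff\sigma\varphi\nm_M\sigma\psi.\qedhere
\]
\end{proof}

\begin{restate}{Proposition}{prop:pl}
The only representation independent preferential logic for \PL{} is $\models$.
\end{restate}
\begin{proof}
The identity operator satisfies (C0), so $\models$ is representation independent, in all
three logics. Conversely, let $U\ne\emptyset$. By (C1), $C(\wp(U))=\wp(U')$ for a non-empty
$U'\subseteq U$. This set is invariant under all permutations of $U$, so $U'=U$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
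\begin{restate}{Theorem}{thm:main}
The representation independent preferential logics for \PDL{} are exactly $\models$ and
the logics $\nm_{k,\cP}$, where $k\ge1$ and $\cP$ is a lower set of $k$-patterns. These
logics are pairwise distinct.
\end{restate}
\smallskip

Properties are now closed under subsets, and their extreme members are their non-empty
facets. For $|U|\ge2$ we write $\partial U=\wp(U)\setminus\{U\}$. We use three facts about
a blow-up $f^*A$:
\begin{itemize}
\item Its facets are the sets $f^{-1}[X]$ with $X$ a facet of $A$.
\item We have $(f^*A)^{(k)}=f^*(A^{(k)})$, because $f[\wp(Z)_{\le k}]=\wp(f[Z])_{\le k}$.
\item If $(A,X)$ is a $k$-pattern, then so is $(f^*A,f^{-1}[X])$. Each is
$\sqsubseteq$-below the other, as witnessed by $f$ and its converse.
\end{itemize}

For the next four lemmas, fix a representation independent preferential logic other than
$\models$, with operator $C$. Since $C$ is not the identity, there is a largest $k\ge0$
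such that $A_{\le k}\subseteq C(A)$ for all $A$. We call $k$ the \emph{degree}. The first
lemma moves a preferred team from one property to another.

\begin{lemma}\label{lem:transfer}
Let $X$ be a non-empty facet of $C(A)$, and let $X\in B$. Suppose that
$g\colon V(B)\to V(A)$ satisfies $g[B]\subseteq A$, is the identity on $X$, and sends no
other point into $X$. Then $X\in C(B)$.
\end{lemma}
\begin{proof}
Extend $g$ to a surjection $f$ onto $V(A)$ by adding a new preimage for each point outside
its range. The only set with image $X$ under $f$ is $X$, so $X\in C(f^*A)$ by (C0). A
proper superset of $X$ in $C(f^*A)$ would be mapped to a proper superset of $X$ in $C(A)$.
So $X$ is a facet of $C(f^*A)$. Since $X\in B\subseteq f^*A$, (C3) applies.
\end{proof}

The next lemma shows that large preferred teams are maximal in a strong sense.

\begin{lemma}\label{lem:degree}
The following statements hold.
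\begin{enumerate}[(a)]
\item Every facet $X$ of $C(A)$ with $|X|>k$ is a facet of $A$.
\item We have $k\ge1$, and $C(\partial U)=\wp(U)_{\le k}$ for all sufficiently large $U$.
\item Every facet $X$ of $C(A)$ with $|X|>k$ is a facet of $A^{(k)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Suppose that $X\cup\{y\}\in A$ with $y\notin X$. Let $B$ be any property and let
$Y\in B$ with $1\le|Y|\le|X|$. Choose a blow-up $f^*B$ with $f^{-1}[Y]=X$. The map that
fixes $X$ pointwise and sends all other points of $f^*B$ to $y$ takes $f^*B$ into $A$.
Lemma~\ref{lem:transfer} gives $X\in C(f^*B)$, and so $Y\in C(B)$ by (C0). Thus the degree
is at least $|X|$, a contradiction.

(b) Since $C$ is not the identity, some property $B$ has a facet $Y\notin C(B)$.
Necessarily $Y\ne\emptyset$. Let $|U|>\max(|Y|,k+1)$. By symmetry, (C1) and the definition
of $k$,
\[
C(\partial U)=\wp(U)_{\le j}\quad\text{for some $j$ with }\max(1,k)\le j\le|U|-1 .
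\]
Suppose that $j=|U|-1$. Pick $y\in U$ and put $X=U\setminus\{y\}$, which is a facet of
$C(\partial U)$. Choose a blow-up $f^*B$ with $f^{-1}[Y]=X$. No member of $f^*B$ properly
contains $X$. So the map that fixes $X$ pointwise and sends all other points to $y$ takes
$f^*B$ into $\partial U$. Lemma~\ref{lem:transfer} and (C0) give $Y\in C(B)$, a
contradiction. Hence $j<|U|-1$. The facets of $C(\partial U)$ are then not facets of
$\partial U$, and (a) gives $j\le k$. So $k=j\ge1$.

(c) Suppose that $X\cup\{y\}\in A^{(k)}$ with $y\notin X$. Take $U\supsetneq X$ large
enough for (b), and put $B=\wp(X)\cup\wp(U)_{\le k}$. The map that fixes $X$ pointwise and
sends $U\setminus X$ to $y$ takes $B$ into $A$. So $X\in C(B)$ by
Lemma~\ref{lem:transfer}. But $C(\partial U)\subseteq B\subseteq\partial U$, and (C2) gives
$C(B)=\wp(U)_{\le k}$. This contradicts $|X|>k$.
\end{proof}

We now show that only the small teams of a property decide whether a large team is
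preferred. The idea is to add new points that eliminate all other large teams.

\begin{lemma}\label{lem:small}
Let $X\in A$ be a facet of $A^{(k)}$ with $|X|>k$. Then $X\in C(A)$ iff $X\in C(A^{(k)})$.
\end{lemma}
\begin{proof}
Put $H=A^{(k)}$. If $X\in C(H)$, then $X\in C(A)$ by (C3).

Assume $X\in C(A)$. Then $X$ is a facet of $C(A)$. For each facet $Y\ne X$ of $H$ take a
new point $z_Y$, and put
\[
E=H\cup\bigcup_{Y}\wp(Y\cup\{z_Y\})_{\le k},\qquad B=\wp(X)\cup E_{\le k}.
\]
Every member of $E$ with more than $k$ elements lies in $H$. In particular, $X$ is a facet
of $E$.

Let $Z$ be a facet of $C(E)$ with $|Z|>k$. Then $Z\in H$, and $Z$ is a facet of $E^{(k)}$
by Lemma~\ref{lem:degree}(c). So $Z$ is a facet of $H$. For each facet $Y\ne X$ of $H$ we
have $Y\cup\{z_Y\}\in E^{(k)}$, and hence $Z\ne Y$. Thus $Z=X$. This shows
$C(E)\subseteq B\subseteq E$, and (C2) gives $C(B)=C(E)$.

Let $g$ fix $V(A)$ pointwise and send each $z_Y$ to a point of $Y\setminus X$. Then
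$g[B]\subseteq\wp(X)\cup H_{\le k}\subseteq A$. Lemma~\ref{lem:transfer} yields
$X\in C(B)=C(E)$. So $X$ is a facet of $C(E)$ with $X\in H\subseteq E$, and (C3) gives
$X\in C(H)$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $(B,Y)\sqsubseteq(A,X)$ be $k$-patterns with $|X|>k$ and $X\in C(A)$. Then $Y\in C(B)$.
\end{lemma}
\begin{proof}
Let $R$ be a witness. By (R1), the first projection $h\colon R\to V(B)$ is surjective.
Extend the second projection to a surjection $f$ onto $V(A)$ by adding a new preimage for
each point outside its range. By (R2), $h^*B\subseteq f^*A$. By (R3),
$h^{-1}[Y]=f^{-1}[X]$. Call this set $X'$.

By (C0), some member of $C(f^*A)$ has image $X$. It lies in a facet $Z$ of $C(f^*A)$, and
$|Z|>k$. By Lemma~\ref{lem:degree}(a), $Z$ is a facet of $f^*A$. Its image contains the
facet $X$ of $A$, so $Z=X'$. Now (C3) gives $X'\in C(h^*B)$, and (C0) gives $Y\in C(B)$.
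\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We saw above that $\models$ is a representation independent preferential logic. Write
${\downarrow}F$ for the least property containing a family $F$.

\smallskip\noindent[\emph{Every logic is in the list.}]
Let $C$ and $k$ be as in the lemmas. Let $\cP$ be the lower set generated by the
$k$-patterns $(A,X)$ with $|X|>k$ and $X\in C(A)$. We show that
$C(A)={\downarrow}D_{k,\cP}(A)$ for all $A$.

Let $X$ be a non-empty facet of $C(A)$. If $|X|\le k$, then $X\in D_{k,\cP}(A)$. Otherwise
$(A^{(k)},X)$ is a $k$-pattern by Lemma~\ref{lem:degree}(c), and it lies in $\cP$ by
Lemma~\ref{lem:small}. Again $X\in D_{k,\cP}(A)$.

Conversely, let $X\in D_{k,\cP}(A)$. If $|X|\le k$, then $X\in C(A)$ by the definition of
$k$. Otherwise $(A^{(k)},X)\in\cP$. Lemma~\ref{lem:lower} gives $X\in C(A^{(k)})$, and
Lemma~\ref{lem:small} gives $X\in C(A)$.

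\smallskip\noindent[\emph{Each $\nm_{k,\cP}$ is preferential.}]
Now let $k\ge1$ and a lower set $\cP$ be arbitrary, and write $D=D_{k,\cP}$. Fix $N$. As in
the canonical model of KLM, we index copies of an interpretation by premises. The states
are
\begin{itemize}
\item the $N$-teams $Y$ with $1\le|Y|\le k$, each labelled by itself;
\item the pairs $\langle X,B\rangle$, labelled by $X$, where $X$ is an $N$-team with
$|X|>k$ and $B$ is a property of $N$-teams with $X\in D(B)$ or $B=\{\emptyset\}$.
\end{itemize}
Put $Y\prec\langle X,B\rangle$ iff $Y\notin B$, and relate no other states. This is a
finite strict partial order, so it is smooth. Every non-empty team is a label.

Let $A$ be a property of $N$-teams. All states of the first kind in $S(A)$ are minimal. A
state $\langle X,B\rangle$ is minimal in $S(A)$ iff $X\in A$ and $A_{\le k}\subseteq B$.
In that case $B\ne\{\emptyset\}$, so $(B^{(k)},X)\in\cP$. Moreover,
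$X\in A^{(k)}\subseteq B^{(k)}$. So $X$ is a facet of $A^{(k)}$, and the identity on $V(A)$
witnesses $(A^{(k)},X)\sqsubseteq(B^{(k)},X)$. Hence $X\in D(A)$. Conversely, if
$X\in D(A)$ and $|X|>k$, then $\langle X,A\rangle$ is minimal in $S(A)$. Thus the labels of
the minimal states of $S(A)$ are exactly the members of $D(A)$.

\smallskip\noindent[\emph{Each $\nm_{k,\cP}$ is representation independent.}]
Let $f^*A$ be a blow-up. The map $f$ takes the non-empty members of $(f^*A)_{\le k}$ onto
those of $A_{\le k}$. By the three facts on blow-ups, the sets $Z\in f^*A$ with
$((f^*A)^{(k)},Z)\in\cP$ are exactly the sets $f^{-1}[X]$ with $X\in A$ and
$(A^{(k)},X)\in\cP$. So $f[D(f^*A)]=D(A)$, and the operator $C(A)={\downarrow}D(A)$
satisfies (C0).

\smallskip\noindent[\emph{The logics are distinct.}]
A logic determines its operator $C$, since $C$ extends the $C_N$ and commutes with
isomorphisms. Let $|U|=k+2$. The only facet of $(\partial U)^{(k)}=\wp(U)$ is $U$, which is
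not in $\partial U$. Hence the operator of $\nm_{k,\cP}$ satisfies
\begin{equation}\label{eq:boundary}
C(\partial U)=\wp(U)_{\le k}\ne\partial U .
\end{equation}
So $\nm_{k,\cP}$ differs from $\models$ and has degree exactly $k$. A $k$-pattern $(A,X)$
with $|X|>k$ lies in $\cP$ iff $X\in C(A)$. By blowing up, every $k$-pattern is
$\sqsubseteq$-equivalent to one with $|X|>k$. Thus the logic also determines $\cP$.
\end{proof}

\subsection{Further Proofs for Section~\ref{sec:dep}}
\begin{restate}{Corollary}{cor:range}
For \PDL: (a) In every representation independent preferential logic, $\varphi\models\psi$
implies $\varphi\nm\psi$, which implies $\varphi^f\models\psi^f$. (b) There are two logics
$\nm_{1,\cP}$, and continuum many logics $\nm_{k,\cP}$ for each $k\ge2$.
\end{restate}
\begin{proof}
(a) By Theorem~\ref{thm:main}, $A_{\le1}\subseteq C(A)\subseteq A$. A singleton satisfies a
formula iff it satisfies its flattening.

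(b) Every $1$-pattern has the form $(\wp(X),X)$, and $R=Y\times X$ witnesses
$(\wp(Y),Y)\sqsubseteq(\wp(X),X)$. So there are exactly two lower sets for $k=1$.

Let $k\ge2$. There are countably many $k$-patterns, so it suffices to find an infinite
antichain, since its subsets generate distinct lower sets. For $n\ge3$ consider the graph
with vertices $x_i,y_i$ for $i\in\mathbb Z_n$ and edges
\[
x_ix_j\ \ (i\ne j),\qquad x_iy_j\ \ (i\ne j),\qquad y_iy_{i+1}.
\]
Let $A_n$ be its family of cliques and $X_n=\{x_i\mid i\in\mathbb Z_n\}$. Then $A_n$ is
$2$-coherent, hence $k$-coherent, and $X_n$ is a facet.

Suppose that $R$ witnesses $(A_m,X_m)\sqsubseteq(A_n,X_n)$. By (R1) and (R3), there is a
map $h\colon\mathbb Z_m\to\mathbb Z_n$ with $(y_i,y_{h(i)})\in R$ for all $i$. By (R3),
some $x_j$ is related to $x_{h(i)}$. If $j\ne i$, then $\{x_j,y_i\}\in A_m$, and (R2) gives
$\{x_{h(i)},y_{h(i)}\}\in A_n$, which is false. So $x_i$ is the unique point of $X_m$
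related to $x_{h(i)}$. It follows that $h$ is injective. By (R2), $h$ then embeds the
$m$-cycle as a subgraph of the $n$-cycle, which forces $m=n$.
\end{proof}

The next two proofs use the bottom of the preorder $\sqsubseteq$. Let
\[
T=\bigl(\wp(\{a,b\})\cup\wp(\{b,c\}),\ \{a,b\}\bigr),
\]
which is a $k$-pattern for every $k\ge2$.

\begin{lemma}\label{lem:bottom}
Every non-empty lower set of $k$-patterns includes $\Flat$. For $k\ge2$, the only lower
sets that do not contain $T$ are $\emptyset$, $\Flat$ and $\Isol$.
\end{lemma}
\begin{proof}
Let $(A,X)$ be a $k$-pattern. Every $(B,Y)\in\Flat$ is below it, via $Y\times X$. If
$(A,X)\notin\Flat$, pick $y\in V(A)\setminus X$. Then every $(B,Y)\in\Isol$ is below
$(A,X)$, via $(Y\times X)\cup((V(B)\setminus Y)\times\{y\})$. If $(A,X)\notin\Isol$, there
is $\{x,y\}\in A$ with $x\in X$ and $y\notin X$. Then $T$ is below $(A,X)$, via
$(\{a\}\times X)\cup\{(b,x),(c,y)\}$. Since $\Flat\subseteq\Isol$ and $T\notin\Isol$, both
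claims follow.
\end{proof}

\begin{restate}{Theorem}{thm:inj}
The injective representation independent preferential logics for \PDL{} are exactly
$\models$, the logics $\nm_{k,\emptyset}$ and $\nm_{k,\Flat}$ for $k\ge1$, and the logics
$\nm_{k,\Isol}$ for $k\ge2$.
\end{restate}
\begin{proof}
The three relations in the table only place teams of size at most $k$ below larger ones.
So they are strict partial orders, and every non-empty member of $A_{\le k}$ is minimal in
$S(A)$. Let $X\in A$ with $|X|>k$. In the first order, $X$ is not minimal. In the second,
it is minimal iff $X=V(A)$. In the third, with $k\ge2$, it is minimal iff there is no
$\{x,y\}\in A$ with $x\in X$ and $y\notin X$. This says that $(A^{(k)},X)\in\Isol$. So the
listed logics are injective.

By Theorem~\ref{thm:main}, Corollary~\ref{cor:range}(b) and Lemma~\ref{lem:bottom}, every
other representation independent preferential logic is $\nm_{k,\cP}$ with $k\ge2$ and
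$T\in\cP$. Suppose that it is injective. Choose $N$, an $N$-team $U$ with $|U|=k+2$, and a
facet $X$ of $\partial U$. Let $s$ be the unique state labelled by $X$ in an injective
model for $N$.

For every other facet $Y$ of $\partial U$, the pattern $(\wp(X)\cup\wp(Y),X)$ is a blow-up
of $T$: send $X\setminus Y$ to $a$, $X\cap Y$ to $b$ and $Y\setminus X$ to $c$. So $X$ is a
facet of $C(\wp(X)\cup\wp(Y))$, and it labels a minimal state of $S(\wp(X)\cup\wp(Y))$.
That state is $s$. The properties $\wp(X)\cup\wp(Y)$ cover $\partial U$, so $s$ is minimal
in $S(\partial U)$. Since $|X|=k+1$, this contradicts \eqref{eq:boundary}.
\end{proof}

\begin{restate}{Theorem}{thm:irr}
For a representation independent preferential logic for \PDL, the following are
equivalent: (i) it satisfies (Irr); (ii) it is monotonic; (iii) it is $\models$ or some
$\nm_{k,\emptyset}$.
\end{restate}
\begin{proof}
Assume (iii). The logic is entailment over all teams, or over the teams of size at most
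$k$, so (ii) holds. For (i), restricting a model of $\varphi\wedge\chi$ to $N$ gives a model
of $\varphi$ that is no larger. Conversely, $\chi$ has a singleton model $\{w\}$ by downward
closure. Extending each valuation of a model of $\varphi$ by $w$ gives a model of
$\varphi\wedge\chi$ of the same size. Neither operation affects the truth of $\psi$.

If (iii) fails, the logic is $\nm_{k,\cP}$ with $\cP\ne\emptyset$. By
Lemma~\ref{lem:bottom}, $\Flat\subseteq\cP$, so the logic agrees with $\models$ on classical
premises. Take disjoint sets $N,M$, each with at least $k+2$ valuations, and an $M$-team $U$
with $|U|=k+2$. Choose $\psi$ and $\chi$ with
\[
\sem{\psi}_N=\wp(2^N)_{\le k},\qquad \sem{\chi}_M=\partial U .
\]
Then $A=\sem{\chi}_{N\cup M}$ is a blow-up of $\partial U$. The only facet of $A^{(k)}$ is
$V(A)$, which is not in $A$. So $C(A)=A_{\le k}$, and $\chi\nm\psi$. On the other hand
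$\top\nnm\psi$, so (i) fails. Let $\alpha$ be a conjunction of literals over $M$ that
describes one valuation of $U$. Then $\chi\wedge\alpha$ is equivalent to $\alpha$, and
$\alpha\not\models\psi$. Hence $\chi\wedge\alpha\nnm\psi$, and (ii) fails.
\end{proof}

\subsection{Proofs for Section~\ref{sec:incl}}
Properties are now closed under unions. So $V(A)\in A$, and the operator of
$\nm_{\mathrm{sup}}$ is $C(A)=\{\emptyset,V(A)\}$. Every $\subseteq$-minimal non-empty
member of a property is extreme.

\begin{restate}{Proposition}{prop:incl}
For \PIL: (a) There are continuum many injective representation independent preferential
logics. (b) Every representation independent preferential logic other than
$\nm_{\mathrm{sup}}$ agrees with $\models$ on classical premises.
\end{restate}
\begin{proof}
(a) Let $\rho$ be a non-decreasing map from the positive integers to themselves, and put
$Y\prec X$ iff $\rho(|Y|)<\rho(|X|)$. For $A\ne\{\emptyset\}$ let $m$ be the least size of
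a non-empty member. The minimal teams form the set
\[
D(A)=\{X\in A\setminus\{\emptyset\}\mid\rho(|X|)=\rho(m)\}.
\]
Let $f^*A$ be a blow-up. Taking images does not increase sizes, and every $X\in A$ is the
image of a set of the same size. So $f^*A$ has the same value of $m$, and
$f[D(f^*A)]=D(A)$. Images commute with unions, so (C0) holds.

If $X\subsetneq Y$ have sizes $n\ge1$ and $n+1$, then $Y\in C(\{\emptyset,X,Y\})$ iff
$\rho(n)=\rho(n+1)$. The set of such $n$ can be prescribed freely, which gives continuum
many logics. There are no more, as there are only countably many formulas and sets $N$.

(b) Let $I=\{0,1\}$. By symmetry and (C1), $C(\wp(I))$ is $\{\emptyset,I\}$ or $\wp(I)$.
Let $\emptyset\ne X\subsetneq U$, and let $f\colon U\to I$ be the characteristic function
of $X$. Then $\wp(U)=f^*\wp(I)$ is a blow-up.

Suppose that $C(\wp(I))=\{\emptyset,I\}$. Then $X\notin C(\wp(U))$ by (C0). With (C1) we get
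$C(\wp(U))=\{\emptyset,U\}$ for all $U$. For any $A$ we now have
$C(\wp(V(A)))\subseteq A\subseteq\wp(V(A))$. So $C(A)=\{\emptyset,V(A)\}$ by (C2), and the
logic is $\nm_{\mathrm{sup}}$.

Suppose that $C(\wp(I))=\wp(I)$. If $X$ is a singleton, it is the only set with image
$\{1\}$, so $X\in C(\wp(U))$ by (C0). Closure under unions gives $C(\wp(U))=\wp(U)$ for
$|U|\ge2$. For $|U|\le1$ this follows from (C1). Classical formulas define power sets, so
the logic agrees with $\models$ on classical premises.
\end{proof}

\begin{restate}{Theorem}{thm:incl}
Exactly two preferential logics for \PIL{} satisfy (RI) and (Irr), namely $\models$ and
$\nm_{\mathrm{sup}}$.
\end{restate}
\begin{proof}
Let $\pi_1,\pi_2$ be the projections, and put
\[
A\bowtie B=\{Z\subseteq V(A)\times V(B)\mid\pi_1[Z]\in A\text{ and }\pi_2[Z]\in B\}.
\]
For disjoint $N,M$, identify $2^{N\cup M}$ with $2^N\times2^M$. Then
$\sem{\varphi\wedge\chi}_{N\cup M}=\sem{\varphi}_N\bowtie\sem{\chi}_M$. By
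Proposition~\ref{prop:complete}, a representation independent preferential logic therefore
satisfies (Irr) iff
\begin{equation}\label{eq:irr}
\pi_1[C(A\bowtie B)]=C(A)\quad\text{for all $A$ and all $B\ne\{\emptyset\}$.}
\end{equation}
The identity satisfies \eqref{eq:irr}, because $X\times V(B)\in A\bowtie B$ for all
$X\in A$. The operator $A\mapsto\{\emptyset,V(A)\}$ satisfies (C0) and \eqref{eq:irr},
because $f[V(f^*A)]=V(A)$ and $V(A\bowtie B)=V(A)\times V(B)$. The two logics differ by
Example~\ref{ex:sup}.

Now take a preferential logic with (RI) and (Irr) other than $\nm_{\mathrm{sup}}$. Let
$\emptyset\ne X\in A$. We show that $X\in C(A)$. Put $U=V(A)$, $B=\{\emptyset,X\}$ and
\[
E=\wp(U)\bowtie B=\{\emptyset\}\cup\{Z\subseteq U\times X\mid\pi_2[Z]=X\}.
\]
Pick $u\in U$. By Proposition~\ref{prop:incl}(b), $\{u\}\in C(\wp(U))$. The only member of
$E$ with first projection $\{u\}$ is $\{u\}\times X$. So $\{u\}\times X\in C(E)$ by
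\eqref{eq:irr}.

Consider the permutation of $U\times X$ that exchanges $(u,x)$ and $(x,x)$ for each
$x\in X$. It preserves $\pi_2$, so it is an automorphism of $E$. Hence the diagonal
$\Delta=\{(x,x)\mid x\in X\}$ lies in $C(E)$. It is a $\subseteq$-minimal non-empty member
of $E$, so it is extreme in $C(E)$. Since $\Delta\in A\bowtie B\subseteq E$, (C3) gives
$\Delta\in C(A\bowtie B)$. By \eqref{eq:irr}, $X=\pi_1[\Delta]\in C(A)$. Thus $C$ is the
identity, and the logic is $\models$.
\end{proof}

\end{document}
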